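# Which Fairness Regularizers Keep Dense Subgraph Discovery Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness can be brought into dense subgraph discovery (DSD) by adding to the density a regularizer that rewards the representation of protected groups. Two such regularizers, both for one protected group, were recently shown to give polynomial-time problems. We classify all continuous regularizers of the group counts, for any fixed number of groups. The problem is solvable in polynomial time if the regularizer, multiplied by the subgraph size, is convex along every direction in which no group shrinks. It is NP-hard otherwise. We then determine the approximability of every hard case exactly: the smallest additive error achievable in polynomial time is the largest violation of Jensen's inequality on a chain. A single list of subgraphs, computed without knowing the regularizer, attains this error, and any improvement is NP-hard on unweighted graphs of maximum degree 21. We also determine how well the price of fairness can be approximated. For one protected group with quota $\alpha$ and tolerance $\eta$, the optimal ratio is $(1-\alpha+\eta)/\eta$. For two protected groups, no constant ratio is possible.

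## 1 Introduction

A densest subgraph can be computed by maximum flows (Goldberg, 1984), but it may be dominated by one population group. Prescribing the share of each group removes this bias and makes the problem NP-hard (Anagnostopoulos et al., 2020; Miyauchi et al., 2023). Kariotakis, Sidiropoulos and Konar (2025) proposed regularization as a way out. Their formulations FADSG-I and FADSG-II reward the inclusion of one protected group, and both can be solved exactly for every regularization parameter $\lambda$.

That work raises two questions. The first is whether regularization can reach every fairness target. The authors observed plateaus along the regularization path, and these can indeed be separated by jumps. In a clique with half of its vertices protected, FADSG-I returns either the whole clique or its protected half. Could a better regularizer reach the shares in between? The second question, which they leave as future work, is how to design regularizers under which none of several protected groups is underrepresented. Both questions ask which regularizers are tractable.

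**Contributions:** We answer this for every continuous regularizer that depends on the number of vertices selected from each group. To summarize:

- We prove a **dichotomy** between polynomial-time and NP-hard regularizers (Theorem 4). The tractable class goes beyond convex and supermodular functions.
- We determine the **exact approximation threshold** of every regularizer, and one algorithm attains all of these thresholds (Theorem 5).
- We answer both questions negatively, unless P = NP. Every tractable regularizer has an optimal solution that an affine regularizer also produces. For entropy and similar diversity indices, no efficient algorithm has a better worst-case guarantee than ignoring the regularizer (Section 6).
- We find the **optimal ratio for the price of fairness** with one protected group, and rule out every constant ratio with two (Theorem 12).

The dichotomy has an elementary proof. The matching inapproximability results use one recent theorem, the hardness of uniform sparsest cut (OpenAI, 2026), which is a preprint and is stated in Appendix C.

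**Preliminaries and Notation:** Let $\mathcal G=(\mathcal V,\mathcal E)$ have $n$ vertices and positive rational edge weights $w$. For $S\subseteq\mathcal V$, let $e(S)$ be the weight of the induced edges, and let $\rho(S):=2e(S)/|S|$ be the density. The vertices are partitioned into a fixed number $\ell$ of groups $\mathcal V_i$, with fixed positive rational population shares $\nu_i=|\mathcal V_i|/n$. Overlapping groups can be handled by passing to their intersections.

The *profile* of $S$ is $x(S):=(|S\cap\mathcal V_i|/n)_{i\le \ell}$. It lies in the box $D:=\prod_i[0,\nu_i]$. We write $\|\cdot\|$ for the $\ell_1$ norm, so that $\|x(S)\|=|S|/n$. The vector of *shares* is $\pi(S):=x(S)/\|x(S)\|$. Inequalities between vectors, including strict ones, are coordinatewise. A *chain distribution* is a finitely supported distribution on $D$ whose support is totally ordered by $\le$.

## 2 Related Work

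**Densest subgraph and its variants:** The closest earlier result concerns a single group. Kawase and Miyauchi (2018) showed that $e(S)/f(|S|)$ can be maximized in polynomial time for every concave $f$, and that the problem is NP-hard for a particular convex $f$ that depends on the instance. Their algorithm rounds size-constrained versions of the linear program (LP) of Charikar (2000), following Khuller and Saha (2009). Chekuri et al. (2022) studied density for general supermodular functions.

**Fairness in DSD:** Anagnostopoulos et al. (2020) gave a 2-approximation for perfect balance when the two groups have equal size, and showed it to be optimal under the Small-Set Expansion Hypothesis. Miyauchi et al. (2023) treated caps and lower bounds for several groups. Our algorithm uses their LP with one equation per group. What is new is its analysis for arbitrary regularizers and the proof that it cannot be improved. Lim et al. (2010) used related parametric cuts to control label counts in computer vision.

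**Dichotomies and hardness:** Bulatov and Marx (2010) classified the local constraints that remain tractable under exact cardinality constraints. We fix the local terms and classify the global one. Concavity along nonnegative directions appears in submodular maximization under the name up-concavity (Wilder, 2018), and we adapt that name.

Rashkovits (2026) used the sparsest-cut theorem to rule out approximation schemes for densest $k$-subgraph. We borrow his degree-based reweighting of vertices and his use of expander gadgets. Our encoding of a chain by layers follows Ishikawa (2003). To our knowledge, no classification of fairness regularizers, and no exact threshold for a hard one, was known.

## 3 Problem Statement

**Definition 1 (Regularizer).** A regularizer is a function $r:D\setminus\{0\}\to\mathbb R$ that is bounded above and for which $R(x):=\|x\|\,r(x)$ extends continuously to $D$.

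Note that $R(0)\le 0$. We assume that $r$ can be evaluated in polynomial time at rational points. For irrational-valued functions such as entropy, approximate evaluation adds an arbitrarily small error to our algorithm.

**Definition 2 (RDSG($r$)).** Given $\mathcal G$, its groups and $\lambda>0$, the Regularized Densest Subgraph problem is
$$\mathrm{OPT}:=\max_{\emptyset\ne S\subseteq\mathcal V}\ \{\rho(S)+\lambda\, r(x(S))\}.$$

With group 1 protected, FADSG-I is the case $R(x)=x_1$, and FADSG-II is the case $R(x)=x_1-x_2-\nu_1$. Both are *affine*, by which we mean that $R$ is affine.

**Definition 3.** The function $R$ is *up-convex* if it is convex on every segment $[a,a']\subseteq D$ with $a\le a'$. The *chain gap* of $r$ is
$$\Delta(r):=\sup_X\ \frac{R(\mathbb EX)-\mathbb E R(X)}{\|\mathbb EX\|}\ \in[0,\infty],$$
where $X$ ranges over chain distributions with nonzero mean.

The chain gap is zero exactly when $R$ is up-convex (Appendix A). Our two main results follow.

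**Theorem 4 (Dichotomy).** *If $R$ is up-convex, then RDSG($r$) is solvable in polynomial time. Otherwise it is NP-hard.*

**Theorem 5 (Exact approximability).**

*(a) From $\mathcal G$ and its groups, one can compute in polynomial time a list $\mathcal L$ of vertex sets with the following property. For every regularizer $r$ and every $\lambda>0$, some member of $\mathcal L$ has objective value at least $\mathrm{OPT}-\lambda\Delta(r)$.*

*(b) For every regularizer $r$ and every $0\le\delta<\Delta(r)$, there is a constant $\lambda>0$ for which it is NP-hard to distinguish $\mathrm{OPT}\ge20$ from $\mathrm{OPT}<20-\lambda\delta$. This holds on simple unweighted graphs of maximum degree at most 21.*

See Appendices A, B and D for the proofs. In particular, unless P = NP, a regularizer either admits an exact algorithm or admits no approximation scheme. The classification is valid for each fixed population $\nu$.

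## 4 Algorithmic Approach

For every nonzero vector $s$ of possible group counts, compute an optimal solution of
$$\max\Big\{\sum_{\{u,v\}\in\mathcal E}w_{uv}\min(z_u,z_v)\ :\ z\in[0,1]^{\mathcal V},\ \ \sum_{v\in\mathcal V_i}z_v=s_i\ \text{ for all } i\Big\}.\tag{1}$$
This is an LP. Let $\mathcal L$ consist of the nonempty level sets $\{v:z_v\ge t\}$, $0<t\le1$, of these solutions. It has at most $n(n+1)^\ell$ members.

**Lemma 6.** *For every nonempty $S^*$ there is a random set $S$, whose possible values are nested and lie in $\mathcal L\cup\{\emptyset\}$, such that*
$$\mathbb E\,x(S)=x(S^*),\qquad \mathbb E\,e(S)\ge e(S^*).$$
*Moreover, every member of $\mathcal L$ is an optimal solution for some affine regularizer.*

Thus $\mathcal L$ is a multi-group version of the regularization path. On a given graph, the algorithm loses at most the Jensen gap of one chain of level sets. This loss is small when the sets in the chain have similar profiles, so the only obstacle to an exact solution is a jump in the path.

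## 5 What Can Be Hidden in a Jump

The next theorem shows that every jump can be made computationally hard. It takes an arbitrary chain of profiles with arbitrary values, and produces graphs that have this chain on their regularization path. In one case, all points between the chain elements are nearly attained. In the other, only the chain elements themselves are (see Appendix C for the proof).

**Theorem 7.** *Fix $m\ge1$, rational profiles $0<a_0<\dots<a_m<\nu$, rationals $y_0,\dots,y_m$, and constants $M,\varepsilon>0$. There are a constant $\lambda>0$ and a polynomial-time map from 3-CNF formulas to simple unweighted graphs, of maximum degree at most 21 and population $\nu$, for which*
$$F(S):=\frac{2e(S)-20|S|}{\lambda n}$$
*has the following properties.*

*(i) For each $j$, some set has profile $a_j$ and value $y_j$. Whenever $\|\theta\|_\infty\le M$,*
$$\max_{S}\{F(S)+\langle\theta,x(S)\rangle\}=\max\Big\{0,\ \max_j\,(y_j+\langle\theta,a_j\rangle)\Big\}.$$

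*(ii) If the formula is satisfiable, then for every probability vector $p$ some set $S$ satisfies*
$$\Big\|x(S)-\sum_jp_ja_j\Big\|\le\varepsilon,\qquad F(S)\ge\sum_jp_jy_j-\varepsilon.$$

*(iii) If it is unsatisfiable, then every set $S$ satisfies either $F(S)\le-M\|x(S)\|$ or, for some $j$,*
$$F(S)\le y_j+\varepsilon-M\|x(S)-a_j\|.$$

## 6 Selecting a Regularizer

We now apply the classification, assuming P ≠ NP and $\ell\ge 2$. The proofs are in Appendix D.

**Regularizers of the shares:** Most diversity measures depend only on $\pi(S)$. For a continuous function $\phi$ on the simplex, let $\check\phi$ be its largest convex minorant.

**Corollary 8.** *If $r(x)=\phi(x/\|x\|)$, then $\Delta(r)=\max(\phi-\check\phi)$. In particular, RDSG($r$) is tractable if and only if $\phi$ is convex.*

For concave $\phi$, the function $\check\phi$ is the linear interpolation of the values of $\phi$ at the corners of the simplex. This gives the following thresholds.

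| Goal | $\phi(\pi)$ | Optimal error divided by $\lambda$ |
|---|---|---|
| Meet a quota | $-\max(\alpha-\pi_1,0)$ | $\alpha(1-\alpha)$ |
| Hit a target | $-\lvert\pi_1-\alpha\rvert$ | $2\alpha(1-\alpha)$ |
| Raise the smallest share | $\min_i\pi_i$ | $1/\ell$ |
| Gini–Simpson index | $1-\sum_i\pi_i^2$ | $1-1/\ell$ |
| Entropy | $-\sum_i\pi_i\ln\pi_i$ | $\ln\ell$ |

In the last three rows, the threshold is the entire range of $\phi$. An ordinary densest subgraph therefore already has the best possible worst-case guarantee.

**Prescribed targets:** Allowing the regularizer to depend on the size does not restore control over the shares.

**Corollary 9.** *Every tractable regularizer attains its maximum at the profile of a union of entire groups.*

For example, if the groups differ in size, no tractable regularizer is maximized only by perfectly balanced sets.

**New tractable formulations:** A symmetric matrix $Q$ is *copositive* if $d^\top Qd\ge0$ for all $d\ge0$.

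**Corollary 10.** *If $R$ is quadratic with quadratic part $x^\top Qx$, then RDSG($r$) is tractable if and only if $Q$ is copositive.*

This covers $R(x)=\sum_{i<j}x_ix_j$, which rewards a mix of groups together with size. For five groups, it also covers the Horn form
$$R(x)=\|x\|^2-4\sum_{i\in\mathbb Z_5}x_ix_{i+1}.$$
Its matrix is copositive, but is not the sum of a positive semidefinite and a nonnegative matrix (Hall and Newman, 1963). Its tractability is thus not obtained by combining a convex form with a supermodular one.

**Supermodular density:** Theorem 7 also gives exact multiplicative thresholds in the framework of Chekuri et al. (2022).

**Corollary 11.** *Let $h:D\to\mathbb R_{\ge0}$ be continuous, nondecreasing, positive away from $0$, and computable in polynomial time. Consider maximizing $f(S)/h(x(S))$ over nonempty sets, where $f$ is a monotone supermodular function with $f(\emptyset)=0$. The best polynomial-time approximation ratio is*
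$$\Gamma(h):=\sup_X\frac{\mathbb E\,h(X)}{h(\mathbb EX)},$$
*where $X$ ranges over chain distributions with nonzero mean. The lower bound holds for functions $f$ that are evaluated by a minimum cut.*

## 7 Approximating the Price of Fairness

Kariotakis et al. (2025) compare methods by their relative loss in density,
$$\mathrm{PoF}(S):=1-\rho(S)/\rho^*,$$
where $\rho^*$ is the maximum density. Let $\mathrm{PoF}^*$ be the least loss of a set that meets given quotas. A constant-factor guarantee on the density says little about the loss when $\mathrm{PoF}^*$ is small. The next result determines which guarantees on the loss are possible (see Appendix E for the proof).

**Theorem 12.**

*(a) Consider the quota $\pi_1\ge\alpha$, and fix $0<\eta<\alpha<1$. Some $S\in\mathcal L$ satisfies*
$$\pi_1(S)\ge\alpha-\eta,\qquad \mathrm{PoF}(S)\le\frac{1-\alpha+\eta}{\eta}\,\mathrm{PoF}^*.$$
*Achieving any smaller constant factor is NP-hard.*

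*(b) Consider the quotas $\pi_1\ge\alpha_1$ and $\pi_2\ge\alpha_2$, where $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2<1$. For all constants $C,\eta>0$, it is NP-hard to find $S$ with $\pi_1(S),\pi_2(S)\ge\eta$ and $\mathrm{PoF}(S)\le C\cdot\mathrm{PoF}^*$.*

Regularization is therefore an optimal method for one protected group. With two, no efficient method keeps the loss within a constant factor of the optimum, even if it need only give each group a token share.

## 8 Conclusions

We determined the complexity and the approximability of every continuous regularizer of the group profile. Up-convexity is the boundary of tractability, the chain gap is the best achievable error, and the solutions of affine regularizers suffice to attain it. The lower bounds are worst-case statements, and on graphs whose paths have small jumps the same algorithm does much better. The classification does not cover a growing number of groups, or regularizers that depend on raw counts in a discontinuous way, such as parity conditions.

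## References

- N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 2021.
- A. Anagnostopoulos, L. Becchetti, A. Fazzone, C. Menghini, C. Schwiegelshohn. Spectral relaxations and fair densest subgraphs. *CIKM*, 2020. See also arXiv:1905.13651.
- É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.
- A. Bulatov, D. Marx. The complexity of global cardinality constraints. *LMCS*, 2010.
- M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.
- C. Chekuri, K. Quanrud, M. Torres. Densest subgraph: supermodularity, iterative peeling, and flow. *SODA*, 2022.
- A. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
- M. Hall, M. Newman. Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.*, 1963.
- H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE TPAMI*, 2003.
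- E. Kariotakis, N. Sidiropoulos, A. Konar. Fairness-aware dense subgraph discovery. *TMLR*, 2025. arXiv:2412.02604.
- Y. Kawase, A. Miyauchi. The densest subgraph problem with a convex/concave size function. *Algorithmica*, 2018.
- S. Khuller, B. Saha. On finding dense subgraphs. *ICALP*, 2009.
- Y. Lim, K. Jung, P. Kohli. Energy minimization under constraints on label counts. *ECCV*, 2010.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- A. Miyauchi, T. Chen, K. Sotiropoulos, C. Tsourakakis. Densest diverse subgraphs: how to plan a successful cocktail party with diversity. *KDD*, 2023.
- OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.
- P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. *CCC*, 2012.
- S. Rashkovits. Constant-factor hardness for densest $k$-subgraph from a weighted cut gap. arXiv:2612.14509, 2026.
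- B. Wilder. Equilibrium computation and robust optimization in zero sum games with submodular structure. *AAAI*, 2018.

## A Analysis of the Algorithm

### A.1 Proof of Lemma 6

Let $z$ be the computed solution of (1) for the counts of $S^*$. Let $S=\{v:z_v\ge t\}$, with $t$ uniform in $(0,1]$. Then $\Pr[v\in S]=z_v$ and $\Pr[u,v\in S]=\min(z_u,z_v)$. Hence $\mathbb E\,x(S)=x(S^*)$, and $\mathbb E\,e(S)$ is the optimal value of (1). This value is at least $e(S^*)$, because the indicator vector of $S^*$ is feasible.

By LP duality, there is $\theta\in\mathbb R^\ell$ such that $z$ maximizes
$$2\sum_{\{u,v\}\in\mathcal E}w_{uv}\min(z_u,z_v)+\sum_i\theta_i\sum_{v\in\mathcal V_i}z_v$$
over the whole cube. This expression is the average, over the level sets, of $g(S):=2e(S)+n\langle\theta,x(S)\rangle$. Every level set therefore attains $g^*:=\max g\ge0$. For $\lambda=1$ and $R(x)=\langle\theta,x\rangle-g^*/n$, the objective of RDSG equals $(g(S)-g^*)/|S|$, so every nonempty level set is optimal. ∎

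### A.2 Proof of Theorem 5(a)

Assume $\Delta:=\Delta(r)<\infty$. Apply Lemma 6 to an optimal set $S^*$. Since $x(S)$ has a chain distribution,
$$\mathbb E\,R(x(S))\ge R(x(S^*))-\Delta|S^*|/n .$$
Using $\mathbb E|S|=|S^*|$, we obtain
$$\mathbb E\big[2e(S)+\lambda nR(x(S))-(\mathrm{OPT}-\lambda\Delta)|S|\big]\ \ge\ 2e(S^*)+\lambda nR(x(S^*))-\mathrm{OPT}\,|S^*|=0 .$$
The empty outcome contributes $\lambda nR(0)\le0$, and $S$ is nonempty with positive probability. The bracket is therefore nonnegative for some nonempty outcome. Dividing by $|S|$ proves the claim. ∎

### A.3 Up-convexity and the chain gap

If $\Delta(r)=0$, then two-point chains show that $R$ is up-convex. Conversely, let $R$ be up-convex, and let $X$ be supported on $a_0\le\dots\le a_m$. Merge $a_0$ and $a_1$ into their conditional mean. This preserves $\mathbb EX$ and does not increase $\mathbb ER(X)$. The new point is at most $a_1$, so the support is still a chain. Repeating the step gives $\mathbb ER(X)\ge R(\mathbb EX)$.

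Together with Theorem 5(a), this proves the tractable half of Theorem 4.

## B Proof of the Hardness in Theorem 4

**Atom systems:** Both of our reductions use a finite set $\Omega$ of *atoms*. Each atom $u$ has a nonzero rational mass $m_u\ge0$ in $\mathbb R^\ell$, and $\sum_um_u=\nu$. For $T\subseteq\Omega$, put
$$x(T):=\sum_{u\in T}m_u,\qquad \Phi(T):=\sum_{u\in T}b_u+\sum_{\{u,v\}\subseteq T}b_{uv},\tag{2}$$
where the coefficients are rational and $b_{uv}\ge0$. Write $t_u$ for the indicator of $u\in T$. The penalties $-t_u(1-t_v)$ and $-|t_u-t_v|$ both have this form. In the final graph, $u$ becomes a set $C_u$ of vertices with group counts $nm_u$.

**Finding a strict peak:** Suppose that $R$ is not up-convex. By continuity, there are rational $0<a<a'<\nu$ and a rational $\gamma>0$ such that
$$g(z):=R(a+z(a'-a))-(1-z)R(a)-zR(a')$$
exceeds $3\gamma$ somewhere on $[0,1]$. For a large integer $N$, let $k\in\{0,\dots,N\}$ maximize $g(k/N)+\gamma k^2/N^2$. Then $g(k/N)>2\gamma$. Since $g(0)=g(1)=0$, we have $cN\le k\le(1-c)N$ for a constant $c>0$.

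Put $R_j:=R(a+\frac jN(a'-a))$ and $\sigma:=(R(a')-R(a))/N-2\gamma k/N^2$. The maximality of $k$ gives
$$R_j\le R_k+\sigma(j-k)-\gamma(j-k)^2/N^2\qquad(0\le j\le N).\tag{3}$$

**Encoding a clique:** Take a Clique instance with $N_0$ vertices and target $k_0\ge2$, and choose a large $N\ge N_0/c$ with $N=O(N_0)$. Add $k-k_0$ universal vertices, and then add isolated vertices. We obtain a graph $H$ on $N$ vertices that has a $k$-clique exactly when the original instance has a $k_0$-clique.

The atoms are the vertices of $H$, each of mass $(a'-a)/N$, a root $o$ of mass $a$, and an atom $\bot$ of mass $\nu-a'$. For $T\subseteq\Omega$, let $Y:=T\cap V(H)$. With $\zeta:=\gamma/N^4$, define
$$\Phi(T):=t_o\Big(\sigma k-R_k-\zeta\tbinom k2\Big)-\sigma|Y|+\zeta e_H(Y)-K\big(t_\bot+(1-t_o)|Y|\big).$$
Choose $K$ larger than $\max|R|$ plus the sum of the absolute values of all other coefficients. Then $\Phi(T)+R(x(T))<0$ for every nonempty $T$ that is not of the form $\{o\}\cup Y$. For $T=\{o\}\cup Y$, inequality (3) gives
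$$\Phi(T)+R(x(T))\le-\gamma(|Y|-k)^2/N^2+\zeta\Big(e_H(Y)-\tbinom k2\Big),$$
with equality when $|Y|=k$. Since $\zeta e_H(Y)<\gamma/N^2$, the left side is nonnegative if and only if $Y$ is a $k$-clique.

**Building the graph:** Choose $n=O(N)$ so that all $nm_u$ are integral and all $|C_u|\ge2$. Choose
$$\tau>n\Big(\sum_u|b_u|+\sum_{\{u,v\}}b_{uv}+\max|R|\Big).$$
Make each $C_u$ a uniformly weighted clique with $2e(C_u)=\tau|C_u|+nb_u$. If $b_{uv}>0$, join $C_u$ and $C_v$ by one edge of weight $nb_{uv}/2$. The union $S$ of the atoms in $T$ then satisfies $2e(S)-\tau|S|=n\Phi(T)$.

A subset of $C_u$ of size $0<i<|C_u|$ contributes at most
$$-\tau\,\frac{i(|C_u|-i)}{|C_u|-1}+n|b_u|\le-\tau+n|b_u|$$
to $2e(S)-\tau|S|$. Hence every set that splits an atom has $2e(S)-\tau|S|+nR(x(S))<0$. With $\lambda=1$, we conclude that $\mathrm{OPT}\ge\tau$ if and only if $H$ has a $k$-clique. ∎

## C Proof of Theorem 7

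### C.1 A hard partition problem

We use the following theorem of OpenAI (2026), in the form given by Bonnet (2026, Lemma 3).

**Fact 1.** *There is a constant $\eta_0>0$ with the following property. For every fixed integer $\kappa\ge1$, there are a constant $W$ and a polynomial-time map from 3-CNF formulas to graphs $J$ with nonnegative rational edge weights of total at most $W$, such that:*

- *If the formula is satisfiable, some cut of weight at most 1 has at least an $\eta_0$ fraction of the vertices on each side.*
- *If it is unsatisfiable, every cut whose sides contain fractions $q$ and $1-q$ of the vertices has weight at least $\kappa q(1-q)$.*

For edge weights $c$, write $c(\partial Y)$ for the weight of the edges leaving $Y$, and $\deg(u)$ for the weighted degree of $u$.

**Lemma 13.** *For every rational $\xi\in(0,1)$, there are a constant $B$ and a polynomial-time map from 3-CNF formulas to weighted graphs $(U,c)$ with a positive probability measure $\mu$ on $U$. All weights and masses have a polynomially bounded common denominator, and $\deg(u)\le B\mu(u)$ for all $u$. Moreover:*

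- *If the formula is satisfiable, $U$ has a partition into parts of measure at most $\xi$, with total weight at most $\xi$ between parts.*
- *If it is unsatisfiable, $\min\{\mu(Y),1-\mu(Y)\}\le\xi\,(c(\partial Y)+1)$ for every $Y\subseteq U$.*

*Proof.* Choose $k$ with $(1-\eta_0)^k\le\xi/2$, and apply Fact 1 with $\kappa\ge4k/\xi^2$. Let $U:=V(J)^k$, with uniform measure $\mu_0$. On every axis-parallel line of $U$, place a copy of $J$ with its weights multiplied by $\xi/(2k|V(J)|^{k-1})$.

In the satisfiable case, partition $U$ according to the side of the cut on which each coordinate lies. Every part has $\mu_0$-measure at most $\xi/2$, and the weight between parts is at most $\xi/2$.

In the unsatisfiable case, apply Fact 1 on each line. Let $\mathrm{Var}_i$ denote variance in coordinate $i$. The Efron–Stein inequality gives
$$c(\partial Y)\ge\frac{\xi\kappa}{2k}\sum_i\mathbb E\,\mathrm{Var}_i(\mathbf 1_Y)\ge\frac{\xi\kappa}{2k}\mathrm{Var}(\mathbf 1_Y)\ge\frac1\xi\min\{\mu_0(Y),1-\mu_0(Y)\}.$$

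Now round the weight of every pair up to a positive multiple of $\xi/|U|^2$. This adds at most $\xi/2$ in total, and the total weight is at most $W+1$. Finally, set
$$\mu(u):=\Big(1-\frac\xi2\Big)\mu_0(u)+\frac\xi2\cdot\frac{\deg(u)}{\sum_v\deg(v)}.$$
The measure of any set changes by at most $\xi/2$, and $B=4(W+1)/\xi$ suffices. ∎

This is our only use of Fact 1. Up to rounding of the weights, Lemma 13 also follows from the Small-Set Expansion Hypothesis, by rescaling Theorem 3.5 of Raghavendra et al. (2012).

### C.2 Realizing an atom system with bounded degree

**Lemma 14.** *Consider an atom system (2) and a fixed rational $\lambda>0$. Suppose that the data have a polynomially bounded common denominator, and that*
$$|b_u|+\sum_vb_{uv}\le\frac{\|m_u\|}{4\lambda}\qquad\text{for all }u.$$
*In polynomial time, one can build a simple unweighted graph of maximum degree at most 21 with two properties.*

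1. *For every $T$, the set $S_T:=\bigcup_{u\in T}C_u$ has profile $x(T)$ and $F(S_T)=\Phi(T)$.*
2. *For every vertex set $S$, some $T$ satisfies $F(S)\le\Phi(T)-\frac3\lambda\|x(S)-x(T)\|$.*

*Proof.* For all sufficiently large $t$, a simple 20-regular graph on $t$ vertices with second eigenvalue at most $2\sqrt{19}+1<10$ can be constructed in polynomial time (Alon, 2021, Theorem 1.3). Every cut of this graph has at least five times as many edges as its smaller side has vertices.

Choose a polynomially bounded $n$ such that every $C_u$ is large enough, and such that $nm_u$, $b'_u:=\lambda nb_u/2$ and $b'_{uv}:=\lambda nb_{uv}/2$ are integral. Place one of these expanders on each $C_u$, and make the following changes:

- If $b'_u>0$, add $b'_u$ edges inside $C_u$.
- If $b'_u<0$, delete $|b'_u|$ edges inside $C_u$.
- Add $b'_{uv}$ edges between $C_u$ and $C_v$.

Choose all changed pairs to be vertex-disjoint. This can be done greedily. They use at most $|C_u|/4$ vertices of $C_u$, and any three quarters of $C_u$ span both an edge and a non-edge.

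Let $A(S)$ be the number of added edges inside $S$ minus the number of deleted edges inside $S$. Let $\mathrm{cut}_0(S)$ count the edges of the original expanders that leave $S$. Then
$$2e(S)-20|S|=2A(S)-\mathrm{cut}_0(S).$$
For $S=S_T$ this equals $\lambda n\Phi(T)$, which proves the first property.

For general $S$, let $T$ consist of the atoms that have more than half of their vertices in $S$, and put $k:=|S\triangle S_T|$. Then $\mathrm{cut}_0(S)\ge5k$ by expansion, and $A(S)\le A(S_T)+k$ by disjointness. So $F(S)\le\Phi(T)-3k/(\lambda n)$. Since $\|x(S)-x(T)\|\le k/n$, the second property follows. ∎

### C.3 The reduction

We may assume that $M$ and $\varepsilon$ are rational and that $\varepsilon\le1$. Put
$$L:=\sum_{j=1}^m|y_j-y_{j-1}|,\qquad K:=L+M,\qquad \xi:=\frac{\varepsilon}{K+m},$$
and take $(U,c,\mu)$ from Lemma 13. The atoms are:

- a root $o$ of mass $a_0$;
- an atom $(u,j)$ of mass $\mu(u)(a_j-a_{j-1})$, for each $u\in U$ and $1\le j\le m$;
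- an atom $\bot$ of mass $\nu-a_m$.

Given $T\subseteq\Omega$, let $U_j:=\{u:(u,j)\in T\}$ for $j\ge1$. Let $U_0:=U$ if $o\in T$, and $U_0:=\emptyset$ otherwise. Write $\beta_j:=\mu(U_j)$ and
$$P:=t_\bot+\sum_{j=1}^m\mu(U_j\setminus U_{j-1}),\qquad Z:=\sum_{j=1}^mc(\partial U_j).$$
With the convention $a_{-1}=0$ and $y_{-1}=0$, define
$$\Phi(T):=\sum_{j=0}^m\beta_j(y_j-y_{j-1})-KP-Z .$$

This function has the form (2). The coefficients at $(u,j)$ have total absolute value at most $(L+3K+3B)\mu(u)$, and those at $o$ and $\bot$ have bounded total. Lemma 14 therefore applies with a sufficiently small constant $\lambda\le3/M$. It remains to verify (i)–(iii) for the resulting graph.

**A common upper bound:** Fix a vertex set $S$, and take $T$ from Lemma 14. Put $\beta'_j:=\min_{i\le j}\beta_i$ and
$$(x',y'):=\sum_{j=0}^m\beta'_j\,(a_j-a_{j-1},\ y_j-y_{j-1}).$$
We have $\beta'_0=\beta_0$, $\ 0\le\beta_j-\beta'_j\le P$ and $t_\bot\le P$. Since $\|\nu\|=1$, it follows that
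$$\|x(T)-x'\|\le P,\qquad \Phi(T)\le y'+LP-KP-Z.$$
Lemma 14 and the triangle inequality now give
$$F(S)\le y'-M\|x(S)-x'\|-Z.\tag{4}$$
If $o\notin T$, then $(x',y')=(0,0)$. If $o\in T$, then $1=\beta'_0\ge\dots\ge\beta'_m\ge0$, so $(x',y')$ is a convex combination of the points $(a_j,y_j)$.

**Proof of (i):** The set $T=\{o\}\cup(U\times\{1,\dots,j\})$ has profile $a_j$ and value $y_j$, and the empty set has value $0$. For $\|\theta\|_\infty\le M$, inequality (4) gives
$$F(S)+\langle\theta,x(S)\rangle\le y'+\langle\theta,x'\rangle,$$
which is at most the claimed maximum.

**Proof of (ii):** Order the parts of the partition from Lemma 13. For $j\ge1$, let $U_j$ be the shortest initial union of parts with measure at least $p_j+\dots+p_m$. Include $o$ and exclude $\bot$. The sets $U_j$ are nested, so $P=0$. Each $\beta_j$ exceeds its target by at most $\xi$, and $Z\le m\xi$. Hence the profile is within $\xi\le\varepsilon$ of $\sum_jp_ja_j$, and the value is at least
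$$\sum_jp_jy_j-(L+m)\xi\ \ge\ \sum_jp_jy_j-\varepsilon.$$

**Proof of (iii):** If $o\notin T$, then (4) gives $F(S)\le-M\|x(S)\|$. Suppose that $o\in T$. By Lemma 13, every $\beta_j$ is within $d:=\xi(Z+1)$ of $\{0,1\}$. The same holds for every $\beta'_j$, since it equals some $\beta_i$.

Let $k$ be the last index with $\beta'_k>1/2$. Then $|\beta'_j-\mathbf 1[j\le k]|\le d$ for all $j$, so $\|x'-a_k\|\le d$ and $y'\le y_k+Ld$. Substituting into (4),
$$F(S)\le y_k-M\|x(S)-a_k\|+K\xi(Z+1)-Z\le y_k+\varepsilon-M\|x(S)-a_k\|,$$
because $K\xi\le\varepsilon\le1$. ∎

## D Consequences of Theorem 7

We use two observations. First, any chain can be perturbed to a rational chain $0<a_0<\dots<a_m<\nu$. Replace $a_j$ by $(1-t)a_j+t\frac{j+1}{m+2}\nu$ for small $t>0$, and round. By continuity, this preserves the strict inequalities below. We write $\bar a:=\sum_jp_ja_j$ for the mean of the chain.

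Second, chains impose no restriction on shares.

**Lemma 15.** *Let $\pi^0,\dots,\pi^m$ be positive rational share vectors, and let $\omega$ be a positive probability vector. There are a rational chain $0<a_0<\dots<a_m<\nu$ and probabilities $p_j$ such that $a_j/\|a_j\|=\pi^j$ and $p_j\|a_j\|/\|\bar a\|=\omega_j$. In particular, $\bar a/\|\bar a\|=\sum_j\omega_j\pi^j$.*

*Proof.* Take $a_j=t^{m+1-j}\pi^j$ for a small rational $t>0$, and take $p_j$ proportional to $\omega_j/\|a_j\|$. ∎

### D.1 Proof of Theorem 5(b)

Put $R'(x):=R(x)+\delta\|x\|$. Since $\delta<\Delta(r)$, there is a chain as above with
$$\gamma:=R(\bar a)-\sum_jp_jR'(a_j)>0.$$
Necessarily $m\ge1$. Choose rationals $y_j$ with $-\gamma/2\le y_j+R'(a_j)\le-\gamma/3$. By uniform continuity, there is a positive $M>\sup r+\delta$ such that
$$R'(x)\le R'(a_j)+\gamma/6+M\|x-a_j\|\qquad\text{for all }x\in D\text{ and all }j.$$
Choose $\varepsilon<\min\{\gamma/6,\|\bar a\|\}$ so small that $R(x)\ge R(\bar a)-\gamma/6$ whenever $\|x-\bar a\|\le\varepsilon$. Apply Theorem 7, and note that for nonempty $S$,
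$$\rho(S)+\lambda r(x(S))=20+\lambda\,\frac{F(S)+R(x(S))}{\|x(S)\|}.$$

If the formula is satisfiable, the set given by (ii) is nonempty and has
$$F(S)+R(x(S))\ge\gamma/2-\varepsilon-\gamma/6>0.$$
Hence $\mathrm{OPT}\ge20$.

If it is unsatisfiable, let $S$ be nonempty. The first alternative in (iii) gives
$$F(S)+R'(x(S))\le(\sup r+\delta-M)\|x(S)\|<0.$$
The second gives
$$F(S)+R'(x(S))\le-\gamma/3+\varepsilon+\gamma/6<0.$$
Hence $\mathrm{OPT}<20-\lambda\delta$. ∎

### D.2 Proofs of Corollaries 8–11

**Corollary 8.** Given a chain distribution, put $\omega_j:=p_j\|a_j\|/\|\bar a\|$, and let $\pi^j$ be the shares of $a_j$. An atom at the origin has weight zero and can be omitted. The quotient in Definition 3 equals
$$\phi\Big(\sum_j\omega_j\pi^j\Big)-\sum_j\omega_j\phi(\pi^j).$$
By Lemma 15 and continuity, its supremum is the same as the supremum over all finite distributions on the simplex. That supremum is $\max(\phi-\check\phi)$. ∎

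**Corollary 9.** Given $x\ne0$, let $Y$ have independent coordinates $Y_i\in\{0,\nu_i\}$ with means $x_i$. An up-convex $R$ is convex in each coordinate, so
$$\mathbb E\big[R(Y)-r(x)\|Y\|\big]\ge0.$$
The outcome $Y=0$ contributes at most $0$. Hence some nonzero outcome has $r(Y)\ge r(x)$. ∎

**Corollary 10.** The second derivative of $R$ in direction $d$ is $2d^\top Qd$. Since $D$ has nonempty interior, $R$ is up-convex exactly when this is nonnegative for all $d\ge0$. ∎

**Corollary 11.** Replace the objective of (1) by the Lovász extension of $f$. It is concave and can be maximized in polynomial time by the ellipsoid method (Lovász, 1983). The first part of Lemma 6 then holds with $f$ in place of $e$. If $b$ is the best ratio in the list, every $S^*$ satisfies
$$f(S^*)\le\mathbb Ef(S)\le b\,\mathbb Eh(x(S))\le b\,\Gamma(h)\,h(x(S^*)).$$

For the lower bound, let $1\le C<\Gamma(h)$. Choose a chain and rationals $y_j<h(a_j)$ with $\sum_jp_jy_j>C\,h(\bar a)$. Choose $M$ large and $\varepsilon$ small, so that
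$$y_j+\varepsilon-M\|x-a_j\|\le h(x)\qquad\text{for all }x\in D\text{ and all }j.$$
Apply Theorem 7, and set $f(S):=\max_{S'\subseteq S}F(S')$. This function is monotone, vanishes on $\emptyset$, and is evaluated by a minimum cut. It is supermodular: apply the supermodularity of $F$ to the maximizers for two sets.

In the unsatisfiable case, (iii) and the monotonicity of $h$ give $f(S)\le h(x(S))$ for every $S$. In the satisfiable case, (ii) gives a set whose ratio exceeds $C$, provided $\varepsilon$ is small enough. ∎

## E Proof of Theorem 12

**Upper bound in (a):** Apply Lemma 6 to a set $S^*$ that attains $\mathrm{PoF}^*$. Reweight each outcome $S$ by $|S|/|S^*|$. This gives a probability distribution on $\mathcal L$ under which
$$\mathbb E\,\pi_1(S)\ge\alpha,\qquad \mathbb E\,\mathrm{PoF}(S)\le\mathrm{PoF}^*.$$
Let $q$ be the probability that $\pi_1(S)\ge\alpha-\eta$. Then $\alpha\le q+(1-q)(\alpha-\eta)$, so $q\ge\eta/(1-\alpha+\eta)$. Since losses are nonnegative, some outcome in this event has loss at most $\mathrm{PoF}^*/q$.

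**Setting for the lower bounds:** In both reductions, all $y_j\le0$ and $y_0=0$. By Theorem 7(i) with $\theta=0$, we then have $\rho^*=20$. Consequently,
$$\mathrm{PoF}(S)=\frac\lambda{20}\,\Lambda(S),\qquad\text{where }\ \Lambda(S):=-\frac{F(S)}{\|x(S)\|}.$$
It suffices to exhibit a gap in $\Lambda$.

**Lower bound in (a):** Let $0<C<(1-\alpha+\eta)/\eta$. Choose positive rational share vectors $\pi^0$ and $\pi^1$, whose first coordinates are just below $\alpha-\eta$ and just below $1$, respectively. There is then a weight $q<\min\{1,1/C\}$ for which $(1-q)\pi^0+q\pi^1$ has first coordinate greater than $\alpha$. Apply Lemma 15 with weights $(1-q,q)$, and set $y_0=0$ and $y_1=-\|a_1\|$.

The closed set $\{x\in D:x_1\ge(\alpha-\eta)\|x\|\}$ has some distance $d>0$ from $a_0$. Take $M=1+2/d$, and let $\varepsilon\le1$ be small.

In the satisfiable case, we have $\sum_jp_jy_j=-q\|\bar a\|$. So (ii) gives a set that meets the quota and has $\Lambda\le q+O(\varepsilon)$.

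In the unsatisfiable case, let $\pi_1(S)\ge\alpha-\eta$, and write $x=x(S)$. By (iii), one of the following holds:

- $F(S)\le-M\|x\|\le-\|x\|$;
- $F(S)\le\varepsilon-Md\le-1\le-\|x\|$;
- $F(S)\le-\|a_1\|+\varepsilon-\|x-a_1\|\le-(1-\varepsilon/\|a_1\|)\,\|x\|$.

In each case $\Lambda(S)\ge1-O(\varepsilon)$. Since $Cq<1$, a $C$-approximation distinguishes the two cases when $\varepsilon$ is small.

**Proof of (b):** Choose a positive share vector $\omega$ that meets both quotas strictly. Choose positive rational share vectors $\pi^0,\dots,\pi^{\ell-1}$ close to the $\ell$ corners of the simplex. If they are close enough, their $\omega$-mixture still meets both quotas strictly, while each of them gives group 1 or group 2 a share below $\eta$. Apply Lemma 15, and take all $y_j=0$ and $M=1$.

The closed set $\{x\in D:x_1,x_2\ge\eta\|x\|\}$ has some distance $d>0$ from all the $a_j$. In the satisfiable case, (ii) gives a set that meets both quotas and has $\Lambda=O(\varepsilon)$. In the unsatisfiable case, (iii) shows that every set with $\pi_1(S),\pi_2(S)\ge\eta$ has $\Lambda(S)\ge\min\{1,d-\varepsilon\}$. For small $\varepsilon$, the ratio of these two bounds exceeds $C$. ∎
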